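# Resets Suffice: Making Any Efficient Bandit Algorithm Robust to Global Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonstationary bandits with global changes, in which all arms move by comparable amounts. Existing guarantees without forced exploration cover particular algorithms, or require a separate proof that the base algorithm tolerates drift together with tuned monitoring pulls. We show that the usual logarithmic bound on expected suboptimal pulls in *stationary* environments is enough. Our wrapper observes an arbitrary algorithm with this property and decides only when to reset it. In a stationary environment it does nothing with probability $1-o(1)$, and it preserves the regret up to a factor $1+o(1)$. Without tuning to the changes, it attains the optimal rates $\tilde O(\sqrt{MT})$ under $M$ detectable global changes and $\tilde O(\sqrt T+b^{1/3}T)$ under global drift of speed $b$. The main tool is a structural theorem: every such algorithm leaves in its own data an observable certificate of the optimal mean. We also prove that shrinking cannot replace resetting. Thompson sampling with an adaptive window can suffer regret $T^{1-\eta}$, for any $\eta>0$, after one change that raises all arms equally.

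## 1. Introduction

### 1.1 Motivations

In a multi-armed bandit (MAB), a learner repeatedly selects one of $K$ arms and observes its reward. Many algorithms work well when the reward distributions are fixed, including Thompson sampling (TS) and upper confidence bound (UCB) methods. Their guarantees say nothing about what happens when the distributions move.

**Example (A deployed recommender).** A platform runs a carefully engineered bandit algorithm. Demand occasionally shifts, and a shift affects every item. The operator can read the logs and restart the service. She does not want to redesign the algorithm, override its choices, or lose revenue while demand is stable. Is the restart button enough?

### 1.2 Challenges in nonstationary bandits

Under arbitrary changes the answer is no, because logarithmic stationary regret is incompatible with $\sqrt T$ regret under changes (Garivier and Moulines, 2011). Komiyama, Fouché and Honda (2021), henceforth KFH, showed that this conflict disappears when changes are global. They considered two ways to combine a base algorithm with the change detector ADWIN.

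- **ADS-bandit** shrinks the data window after a detection. It performs well in their experiments, and they left its analysis open.
- **ADR-bandit** resets the base algorithm and has regret guarantees. The base must first be proved *drift-tolerant*. Its choices are also overridden by *monitoring pulls*, whose schedule depends on the size or speed of the changes.

These requirements address real obstacles. A bound on stationary expected regret lets an algorithm behave arbitrarily on rare histories, and drift can make those histories typical. Moreover, if the algorithm switches arms as the environment changes, no single arm reveals the change.

**Table 1.** Regret for fixed $K$ and a fixed number of detectable abrupt changes. GC means global changes, and $b=T^{-d}$ with $0<d<3/2$.

| Method | Needed from the base | Overrides pulls | Stationary | Abrupt | Gradual |
|---|---|---|---|---|---|
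| DAL (Section 2.2) | Stationary bound | Yes | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | – |
| ADR-bandit | Drift tolerance | Yes, tuned | $O(\log T)$ | $\tilde O(\sqrt T)$, GC | $\tilde O(T^{1-d/3})$, GC |
| ADS with TS | – | No | $O(\log T)$ | $\ge T^{1-\eta}$ (Theorem 4) | – |
| **This paper** | **Stationary bound** | **No** | **$(1+o(1))\times$ base** | $\tilde O(\sqrt T)$, GC | $\tilde O(T^{1-d/3})$, GC |

### 1.3 Contributions

First, we answer the question about ADS-bandit in the negative (Section 4).

Second, we prove that every efficient stationary algorithm passes an explicit audit of its actions and rewards (Theorem 6). Resetting whenever the audit fails produces both drift tolerance and monitoring (Theorem 7 and Lemma 8).

Finally, we derive regret bounds for one reset-only wrapper and every efficient base (Section 5.3). With unmodified TS, the same algorithm keeps the Lai–Robbins constant and attains both nonstationary rates of KFH, including their dependence on $K$. It also has polylogarithmic regret per abrupt change when the gaps are fixed.

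## 2. Related Work

### 2.1 Change detection

ADWIN (Bifet and Gavaldà, 2007) compares empirical means across all splits of a window. Fouché et al. (2019) combined it with bandit algorithms. One of our three tests is ADWIN. The other two check whether the base algorithm has explored as it must in a stationary environment.

### 2.2 Nonstationary bandits

*Arbitrary changes:* Near-optimal rates are known for variation budgets (Besbes et al., 2014) and for an unknown number of changes (Auer et al., 2019). MASTER (Wei and Luo, 2021) is a black-box reduction whose base must output optimistic estimates that remain valid under small drift. We borrow its idea of comparing an optimistic value with realized rewards, but we construct that value from the data of an arbitrary base. DAB and DAL (Huang et al., 2025; Gerogiannis et al., 2026) need only a stationary guarantee. They use forced exploration, and their regret theorems concern piecewise stationary environments. None of these methods preserves logarithmic stationary regret.

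*Restricted changes:* KFH is the closest work. Mukherjee and Maillard (2019) obtained gap-dependent and worst-case bounds for particular UCB algorithms under global abrupt changes. Seznec et al. (2020) did so for decreasing means.

*Stationary algorithms:* Our audit turns the change of measure of Lai and Robbins (1985) into a test. Related ideas are the finite-time lower bounds of Garivier et al. (2019) and the algorithm that Honda and Takemura (2010) built from the lower bound. Fan and Glynn (2021) showed that asymptotically optimal algorithms have heavy regret tails. This is why we assume bounds only in expectation. The same fragility drives Theorem 4.

## 3. Multi-armed Bandits

There are $K\ge2$ arms and $T\ge\max(K,32)$ rounds. In round $t$ the learner selects $I(t)$ and receives an independent Bernoulli reward with mean $\mu_{I(t),t}$. The means are fixed in advance. Define

$$\mathrm{reg}(t)=\max_i\mu_{i,t}-\mu_{I(t),t},\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}(t).$$

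We assume $\mu_{i,t}\in[\nu,1-\nu]$ for a known $\nu\in(0,1/4]$. This does not restrict the nonstationary bounds. A general reward $x\in[0,1]$ can be replaced by a Bernoulli$(1/4+x/2)$ draw, which halves all gaps and changes and gives $\nu=1/4$.

Let $L=1+\lceil\log_2T\rceil$. We write $d(p,q)$ for the Bernoulli KL divergence and $d_+(p,q)=d(p,q)\mathbf 1[p<q]$. The notation $\tilde O$ hides only absolute constants and powers of $L$ and $1/\nu$.

The following environments are those of KFH.

**Definition 1 (Environments).**

1. An environment is *stationary* if $\mu_{i,t}=\mu_i$. We then write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.
2. It is *globally abrupt* with ratio $\kappa$ if the means change only after rounds $T_1<\dots<T_M$, and there are $\epsilon_m>0$ such that $\epsilon_m\le|\mu_{i,T_m+1}-\mu_{i,T_m}|\le\kappa\epsilon_m$ for all $i,m$. We set $T_0=0$ and $T_{M+1}=T$.
3. It is *globally gradual* with speed $b>0$ and ratio $\kappa$ if $|\mu_{i,t+1}-\mu_{i,t}|\le b$ and $|\mu_{j,t}-\mu_{j,s}|\le\kappa|\mu_{i,t}-\mu_{i,s}|$ for all $i,j,s,t$.

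### 3.1 Efficient algorithms

Let $N_i(n)$ be the number of pulls of arm $i$ in the first $n$ rounds.

**Definition 2 (Efficiency).** Let $A\ge1$. An algorithm is *$A$-efficient* if, in every stationary Bernoulli environment with means in $(0,1)$ and for every $\epsilon\in(0,1)$,

$$\mathbb E[X(\epsilon)]\le\frac A{\epsilon^2},\qquad\text{where}\quad X(\epsilon)=\sum_{i:\Delta_i\ge\epsilon}\Big(N_i(T)-\frac A{\epsilon^2}\Big)_+ .$$

This is our only assumption on the base. The base may be randomized and may know $T$.

**Lemma 3.**

(a) If an algorithm satisfies $\mathbb E[N_i(T)]\le a/\Delta_i^2$ for all suboptimal arms of all such environments, with $a\ge1$, then it is $Ka$-efficient.

(b) TS with uniform priors, UCB1 and KL-UCB are $O(\log T)$-efficient.

The proof is in Appendix A. By part (a), for fixed $K$ every algorithm with the standard logarithmic guarantee has $A=O(\log T)$.

## 4. Analysis of Adaptive Shrinking

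ADS-TS runs TS with uniform priors on the data in a window $W$, to which each new round is appended. Let $N_{i,W}$ and $\hat\mu_{i,W}$ be the count and empirical mean of arm $i$ in $W$. After each round, the algorithm looks for an arm $i$ and a split of $W$ into an earlier part $W_1$ and a later part $W_2$, both containing pulls of $i$, such that

$$|\hat\mu_{i,W_1}-\hat\mu_{i,W_2}|\ge\sqrt{\lambda/N_{i,W_1}}+\sqrt{\lambda/N_{i,W_2}}.\tag{1}$$

If it finds one, it replaces $W$ by $W_2$. The confidence level $\delta=T^{-3}$ of KFH corresponds to $\lambda=\frac32\log T$.

**Theorem 4 (Failure of shrinking).** For every $\eta>0$ there are two mean vectors in $(0,1)^2$, independent of $T$, such that the second is obtained by adding the same number, at least $0.9$, to both entries of the first, and the following holds. If the environment changes from the first to the second after round $\lfloor T/2\rfloor$, then ADS-TS has

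$$\mathbb E[\mathrm{Reg}(T)]\ge T^{1-\eta}$$

for all large $T$, however it chooses among the splits satisfying (1).

**Proof Sketch.** With probability at least $T^{-\eta/2}$, up to a constant, the best arm produces a short run of ones and then a shorter run of zeros just before the change. The detector then places the split too early and retains the zeros. The other arm starts afresh with a mean near one, and TS never returns to the best arm. The formal proof is in Appendix B. ∎

In this example neither the best arm nor the gap ever changes. The means are close to $0$ and $1$, so the theorem is consistent with good performance on moderate instances.

## 5. Analysis of Resetting for Globally Nonstationary Environments

### 5.1 Audited resetting bandit algorithm

For an $A$-efficient base, set

$$H=100AL^5,\qquad D=512HL/\nu^2,\qquad Q=144KDL,\qquad w(k)=\sqrt{2L/k}.$$

Thus $Q=\tilde O(KA)$.

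Within a window, let $N_i(n)$ and $\hat\mu_i(n)$ refer to its first $n$ rounds. The evidence against the hypothesis that arm $i$ has mean at least $q$ is

$$G_i(n,q)=\exp\big(N_i(n)\,d_+(\hat\mu_i(n),q)\big),$$

with $G_i(n,q)=1$ if $N_i(n)=0$. Define the *certificate*

$$V(n)=\max_i\sup_{0<q<1}\Big(q-\sqrt{KH\,G_i(n,q)/n}\Big)_+ .\tag{2}$$

It is large when some arm might have a high mean and the data contain too little evidence against this.

**Definition 5 (Audit).** A window of length $n$ *passes* if the following hold for every arm $i$.

- **Mean test.** $|\hat\mu_{i,W_1}-\hat\mu_{i,W_2}|\le w(N_{i,W_1})+w(N_{i,W_2})$ for every split with both counts positive.
- **Index test.** If $N_i(n)>0$, then $\max_{m\le n}V(m)\le\hat\mu_i(n)+\sqrt{H/N_i(n)}$.
- **Count test.** $N_i(m)+1\ge\min\{N_i(n),m/K\}/D$ for all $m\le n$.

The count test requires that an arm pulled often was also pulled often early in the window.

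> **Algorithm 1: AUR-bandit (audited resetting bandit)**
>
> Time is divided into *phases*. The first phase starts at round $1$, which is its only *restart time*. A phase starting at round $a>1$ has restart times $a+2^k-1$ for $k=0,1,2,\dots$
>
> In each round $t$:
> 1. If $t$ is a restart time of the current phase, start a fresh copy of the base.
> 2. Pull the arm that the base selects and give it the reward.
> 3. For each restart time $r\le t$ of the current phase, audit the window $[r,t]$.
> 4. If any audit fails, raise an *alarm* and start a new phase at round $t+1$.

An *epoch* is the lifetime of one copy of the base. A phase contains at most $L$ epochs. The scheduled restarts remove stale data when an alarm happens to fall just before a change. The algorithm does not use $M$, $b$, $\kappa$ or $\epsilon_m$.

### 5.2 Properties of Algorithm 1

The first result shows that every efficient algorithm behaves like an index policy in hindsight. The optimal mean separates two statistics of its data.

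**Theorem 6 (Efficient algorithms pass the audit).** Run an $A'$-efficient algorithm for at most $T$ rounds in a stationary environment with means in $[\nu,1-\nu]$. Suppose $H\ge32\max(A',L)$. With probability at least $1-48A'L/H-T^{-2}$, every initial window of the run passes the audit, and

$$\max_nV(n)\ \le\ \mu^*\ \le\ \min_{i,n:\,N_i(n)>0}\Big(\hat\mu_i(n)+\sqrt{H/N_i(n)}\Big).\tag{3}$$

**Proof Sketch.** The right inequality says that no arm is pulled too often. If the left inequality fails, the algorithm has neglected an arm while holding little evidence against it. It would then do the same, too often, in an environment where that arm is optimal. Changing measure at the first failure time avoids a union bound over rounds. The formal proof is in Appendix C.1. ∎

Call an interval $J$ *calm* if $|J|\max_i\max_{s,t\in J}(\mu_{i,s}-\mu_{i,t})^2\le\nu/4$. Let $S$ be the least number of calm intervals that partition $[T]$. Let $u(t)$ be the start of the epoch containing $t$, and define the largest *increase* within that epoch by

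$$\rho(t)=\max_i\max_{u(t)\le s\le t}(\mu_{i,t}-\mu_{i,s}).$$

**Theorem 7 (Drift tolerance is automatic).** For every $A$-efficient base and every environment, global or not, AUR-bandit satisfies

$$\mathbb E\sum_{t=1}^T\big(\mathrm{reg}(t)-\rho(t)\big)_+^2=O(KAL^{10}S).$$

**Proof Sketch.** Whatever the base does, $V(n)+\rho(t)$ falls short of the best mean by only $\tilde O(KA/n)$ in mean square. The index and mean tests ensure that the selected arms are rarely far below $V(n)$. Theorem 6 implies that at most two phases start in each calm interval, in expectation. The formal proof is in Appendix C.3. ∎

Let $\bar\mu_{i,J}$ be the average of $\mu_{i,t}$ over the pulls of $i$ in $J$. Let $\mathcal B$ be the event that $|\hat\mu_{i,J}-\bar\mu_{i,J}|\le w(N_{i,J})$ for all arms $i$ and intervals $J$ with $N_{i,J}>0$. Appendix A shows that $\Pr[\mathcal B]\ge1-T^{-2}$.

**Lemma 8 (Monitoring is automatic).** Let $n\ge Q$, and suppose a window of length at least $n$ passes the audit. Let $J_0$ and $J_1$ be its first and last $n$ rounds. On $\mathcal B$, some arm $i$ is pulled in both and satisfies $|\bar\mu_{i,J_0}-\bar\mu_{i,J_1}|\le\sqrt{Q/n}$.

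The proof is in Appendix C.4.

### 5.3 Regret bounds of AUR-bandit

Theorems 9–11 concern the same algorithm with an arbitrary $A$-efficient base.

**Theorem 9 (Stationary case).** In a stationary environment, with probability at least $1-L^{-2}$, the base is never reset. Moreover,

$$\mathbb E[\mathrm{Reg}(T)]\le(1+2/L)\,\mathbb E[\mathrm{Reg}^{\rm base}(T)],$$

where $\mathrm{Reg}^{\rm base}$ is the regret of the base run alone in that environment.

**Theorem 10 (Abrupt changes).** Consider a globally abrupt environment, and let $\tau_m=\lceil2Q/\epsilon_m^2\rceil$. Assume the changes are detectable, in the sense that $T_m-T_{m-1}\ge2\tau_m$ and $T_{m+1}-T_m\ge2\tau_m$ for $1\le m\le M$. Let $\Delta$ be the smallest positive suboptimality gap in any round. Then

$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\Big(\min\Big\{\kappa\sqrt{KA(M+1)T},\ \frac{\kappa^2KA(M+1)}{\Delta}\Big\}\Big).$$

**Theorem 11 (Gradual changes).** In a globally gradual environment,

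$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\Big(\sqrt{KAT}+\big(\sqrt{KA}+\kappa(KA)^{1/3}\big)\,b^{1/3}T\Big).$$

**Proof Sketch.** Theorem 9 follows from the small probability of an alarm. For the other two results, Theorem 7 leaves only $S$ and $\rho(t)$ to bound. Lemma 8 supplies one arm that has barely moved since a restart, and globality extends this to all arms. The formal proofs are in Appendices C.2, C.5 and C.6. ∎

Theorem 7 also covers local changes that only lower rewards.

**Corollary 12 (Decreasing means).** Suppose all means are nonincreasing and change at most $M$ times. With no globality or detectability assumption, $\mathbb E[\mathrm{Reg}(T)]=\tilde O(\sqrt{KA(M+1)T})$.

**Proof.** Here $\rho(t)=0$ and $S\le M+1$. Apply Theorem 7 and the Cauchy–Schwarz inequality. ∎

**Remark 13 (Optimality).** For $A=\tilde O(1)$ and bounded $\kappa$, the worst-case bound of Theorem 10 is optimal in $K,M,T$ up to logarithms. To see this, take equal segments of length at least a large constant times $Q$, with a common level alternating between $0.35$ and $0.6$. In each segment, place an independent copy of the lower-bound instance of Auer et al. (2002b).

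Likewise, the standard $\Omega(b^{1/3}T)$ construction uses means $1/2\pm f(t)$, where $f$ consists of tents with random signs. This environment is global with $\kappa=1$. We do not claim that the factor $\sqrt K$ in Theorem 11 is optimal.

Some detectability condition is necessary for a black-box result.

**Proposition 14.** There are an $O(\log T)$-efficient base and a two-armed environment with one global change, of size $0.45$ and ratio $1$, with the following property. Any wrapper that leaves this base untouched with probability at least $1/2$ in each stationary environment has regret $\Omega(T)$ in the changing one.

The proof is in Appendix C.7.

## 6. Conclusions

Under global changes, stationary efficiency and the ability to reset are enough for near-optimal regret. Drift tolerance and monitoring both follow from checking the evidence that an efficient algorithm must collect. Keeping the most recent part of the window instead can cause nearly linear regret.

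The result has quantitative limitations. The logarithmic factors are large, so the thresholds are not intended for direct practical use. Our detectability condition exceeds that of KFH by a factor $\tilde O(A)$. For a base covered only by Lemma 3(a), the worst-case bounds lose a further factor $\sqrt K$.

## Appendix A. Lemmas

**Concentration.** Fix an arm, a starting round and a count $k$. By the Azuma–Hoeffding inequality, the next $k$ pulls of that arm have average noise exceeding $w(k)$ in absolute value with probability at most $2e^{-4L}$. A union bound over at most $T^3$ choices gives $\Pr[\mathcal B^c]\le T^{-2}$.

We also use Theorem 10 of Garivier and Cappé (2011), applied with sampling stopped at the first crossing. If $\bar Y_k$ is the mean of the first $k$ terms of an i.i.d. Bernoulli$(q)$ sequence, then for $x>1$,

$$\Pr\Big[\max_{k\le T}k\,d_+(\bar Y_k,q)>x\Big]\le e\lceil x\log T\rceil e^{-x}.$$

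Integrating against $e^x\,dx$ over $[1,\log T]$ gives

$$\mathbb E\min\Big\{T,\ \max_{k\le T}e^{k\,d_+(\bar Y_k,q)}\Big\}=O(L^3).\tag{4}$$

**Lemma 15.** Suppose $W$ passes the mean test, and $J$ is a prefix or suffix of $W$ with $k=N_{i,J}\ge1$. Then $|\hat\mu_{i,W}-\hat\mu_{i,J}|\le2w(k)$.

**Proof.** Let $k'=N_{i,W\setminus J}$. The claim is trivial if $k'=0$. Otherwise the difference is at most

$$\frac{k'}{k+k'}\big(w(k)+w(k')\big)\le w(k)+\frac{\sqrt{2Lk'}}{2\sqrt{kk'}}\le2w(k).\qquad∎$$

**Proof of Lemma 3.** Part (a) follows from $X(\epsilon)\le\sum_{i:\Delta_i\ge\epsilon}N_i(T)$.

For (b), take $A=cL$ with $c$ a large absolute constant. Call a pull *late* if the arm has gap at least $\epsilon$ and has already been pulled at least $A/\epsilon^2-1$ times. Then $X(\epsilon)$ is at most the number of late pulls. Let arm 1 be optimal, and assume some gap is at least $\epsilon$, since otherwise $X(\epsilon)=0$.

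For TS, let $\theta_i$ denote the posterior draws and put $y=\mu^*-\epsilon/3$. The event $\mathcal B$ and the posterior tail bound $\Pr[\theta_i>\hat\mu_i+x]\le e^{-2N_ix^2}$ show that the expected number of late pulls with $\theta_{I(t)}>y$ is $O(1)$. Every other late pull has $\max_j\theta_j\le y$.

Let $p_k$ be the posterior probability of $\theta_1>y$ after $k$ pulls of arm 1. Given a history with $k$ such pulls,

$$\Pr[\max_j\theta_j\le y]=(1-p_k)\Pr[\max_{j\ne1}\theta_j\le y]\le(1/p_k-1)\Pr[I(t)=1].$$

The expected number of these rounds is therefore at most $\sum_{k<T}\mathbb E[1/p_k-1]$. This sum is $O(\log T/(\mu^*-y)^2)$ by Agrawal and Goyal (2013; Lemma 4 and the proof of Theorem 2 in the arXiv version).

For UCB1, and for KL-UCB with exploration rate $\log t+3\log\log t$, each index is at most $\hat\mu_i+O(\sqrt{L/N_i})$. On $\mathcal B$, a late pull thus requires the index of arm 1 to be below $\mu^*$. The expected number of such rounds is $O(\log T)$ (Auer et al., 2002a; Garivier and Cappé, 2011). ∎

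## Appendix B. Proof of Theorem 4

**Parameters.** A centered Bernoulli$(p)$ variable is sub-Gaussian with variance proxy $\sigma_p^2=(1-2p)/(2\log((1-p)/p))$ (Kearns and Saul, 1998). This tends to zero with $p$. Choose positive constants in the following order:

- $p\le0.02$ with $15p\le\eta/4$ and $\sigma_p^2\le1/1600$;
- $\beta\le0.04$ with $5\beta\log(1/p)\le\eta/4$;
- $y$ with $8y^\beta\le e^{-2}$;
- $\gamma=\min(p,y/4)$.

The means change from $(p,\,p-\gamma/2)$ to $(1-\gamma/2,\,1-\gamma)$. Throughout, $T$ is large.

Let $j=\lceil\beta\lambda\rceil$ and $n_1=\lceil\lambda/(1-p)^2-j/2\rceil$, so that $(1-p)^2n_1<\lambda$. Consider a *script* in which only arm 1 is pulled and its rewards are

$$\underbrace{0\cdots0}_{\lceil\lambda\rceil}\ \underbrace{1\cdots1}_{3j}\ \underbrace{0\cdots0}_{j}\ \Big|\ \underbrace{1\cdots1}_{n_1}.$$

The bar marks the change. The script has length at most $3\lambda$ and contains at most $1.2\lambda$ ones. Let $t_0$ be the round before it begins.

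For an interval with $N\ge1$ pulls of arm 1, let $\xi$ be the sum of their rewards minus $pN$. Call the interval *typical* if $|\xi|<\sqrt{\lambda N}$. A split into two typical parts cannot satisfy (1) for arm 1.

**Step 1: Before the script.** With probability tending to one, plain TS satisfies the following at round $t_0$.

1. Every interval has $|\xi|\le0.05\sqrt{\lambda N}$, and no split of any initial window satisfies (1) for arm 2.
2. Arm 1 has been pulled at least $T/4$ times.
3. The posterior of arm 2 gives mass at most $p$ to $[p-\gamma/4,1]$.

Property 1 follows from the sub-Gaussian and Hoeffding bounds, with a union over starting rounds and counts. Property 2 follows from Lemma 3(b). For property 3, TS pulls arm 2 infinitely often almost surely. Otherwise its posterior would freeze with positive mass above $2p$ while that of arm 1 concentrates at $p$, contradicting the conditional Borel–Cantelli lemma. Hence its posterior concentrates at $p-\gamma/2$.

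Under property 1 no shrink occurs, so ADS-TS agrees with TS through round $t_0$.

**Step 2: Probability of the script.** Condition on these properties. While the script is followed and no shrink has occurred, the posterior of arm 1 concentrates at $p$. Arm 1 is then selected with probability at least $1-2p$ in each round. The script is therefore followed until the first shrink, or until its end, with probability at least

$$(1-3p)^{3\lambda}p^{3j}\ge p^3\,T^{-15p-5\beta\log(1/p)}\ge p^3T^{-\eta/2}.$$

**Step 3: Location of the split.** Consider an interval containing $s$ scripted ones. Property 1 and the length of the script give

$$-0.1\sqrt{\lambda N}\le\xi\le0.05\sqrt{\lambda N}+s.$$

If $s\le0.8\lambda$, then $s\le\sqrt{sN}\le0.9\sqrt{\lambda N}$. If the interval contains at least $\lambda$ scripted zeros, then $s/\sqrt N\le s/\sqrt{s+\lambda}\le0.9\sqrt\lambda$. In both cases the interval is typical.

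It follows that no shrink occurs before the change and that every prefix of the history is typical. At the first shrink, $W_2$ must be atypical. It thus contains a scripted one and fewer than $\lambda$ scripted zeros, so it lies inside the script.

A suffix that does not reach back to the block of $3j$ ones has $\xi\le(1-p)\sqrt{n_1N}<\sqrt{\lambda N}$, so it is typical. Hence $W_2$ contains all $j$ zeros that precede the change.

A shrink does occur by the end of the script. At that time the suffix of length $N=n_1+4j$ has $\xi=(1-p)N-j>0$, and

$$\xi^2/N\ge(1-p)^2N-2j\ge\lambda+j.$$

Its mean exceeds $p+\sqrt{\lambda/N}$ by at least $(\sqrt{1+\beta}-1)/\sqrt3$. The complementary prefix has mean $p+o(1)$ and contributes $o(1)$ to the threshold. Thus (1) holds.

In summary, the retained window has no pulls of arm 2. It has $N\le3\lambda$ pulls of arm 1, with $z$ zeros, where $j\le z<\lambda$.

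**Step 4: Arm 1 is abandoned.** The retained data cannot cause another shrink. Indeed, in any part with $k$ pulls of arm 1, the fraction of zeros is at most $\min(1,z/k)<\sqrt{\lambda/k}$. Until arm 1 is pulled again, its posterior draw satisfies

$$\Pr[\theta_1>1-y]=\Pr[\mathrm{Bin}(N+1,y)\ge z+1]\le2^{3\lambda+1}y^{\beta\lambda}\le2T^{-3}.$$

Generate the subsequent rewards and posterior draws of arm 2 in advance, as if it were pulled in every round. By the maximal inequality for reverse martingales, with probability at least $1/2$ every running fraction of zeros is at most $2\gamma\le y/2$. Given such rewards, the posterior draws are independent. The draw after $m$ rewards is at most $1-y$ with probability at most

$$\Pr[\mathrm{Bin}(m+1,y)\le my/2]\le e^{-(m+1)y^2/2}.$$

Hence all draws of arm 2 exceed $1-y$ with probability at least $c=\frac12\prod_{m\ge1}(1-e^{-my^2/2})>0$.

The probability that arm 2 causes a shrink, or that a draw of arm 1 exceeds $1-y$, is $O(1/T)$. With conditional probability at least $c/2$, ADS-TS therefore pulls arm 2 in all remaining rounds. There are at least $T/3$ of them, and each costs $\gamma/2$. Together with Steps 1 and 2, this gives $\mathbb E[\mathrm{Reg}(T)]=\Omega(T^{1-\eta/2})$. ∎

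## Appendix C. Proofs of Resetting

### C.1 Proof of Theorem 6

If the run is shorter than $T$, then $N_i(T)$ denotes the final count. Let $\Gamma=\{2^{-1},\dots,2^{-L}\}$. For every $x\in[1/T,1)$ there is $\epsilon\in\Gamma$ with $x/2<\epsilon\le x$. We work on the intersection of $\mathcal B$ and the events of Steps 1 and 2. The mean test always passes on $\mathcal B$.

**Step 1: No arm is pulled too often.** By Markov's inequality, with probability at least $1-32A'L/H$ we have $X(\epsilon)\le H/(32\epsilon^2)$ for all $\epsilon\in\Gamma$.

If $\Delta_i\ge1/T$, choose $\epsilon\in\Gamma$ with $\Delta_i/2<\epsilon\le\Delta_i$. Then $N_i(T)\le(A'+H/32)/\epsilon^2\le H/(16\epsilon^2)$, so

$$N_i(T)\Delta_i^2\le H/4.\tag{5}$$

This bound is trivial when $\Delta_i<1/T$. Since $w(k)\le\frac12\sqrt{H/k}$, the right inequality of (3) follows.

**Step 2: No arm is neglected without evidence.** Fix an arm $i$ and $\epsilon\in\Gamma$ with $\mu^*+\epsilon<1$. Use primes for the environment in which $\mu_i$ is replaced by $\mu^*+\epsilon$. Let $\Lambda(n)$ be the likelihood ratio of the first $n$ rounds, with the original law in the numerator.

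Let $\tau$ be the first $n$ such that

$$N_i(n)\le n/2\quad\text{and}\quad n\epsilon^2\ge\tfrac14KH\max\{1,\Lambda(n)\},$$

with $\tau=\infty$ if there is none. In the modified environment every other arm has gap at least $\epsilon$. On $\{\tau<\infty\}$,

$$\frac\tau2\le\sum_{j\ne i}N_j(\tau)\le\frac{KA'}{\epsilon^2}+X'(\epsilon)\le\frac\tau4+X'(\epsilon).$$

Thus $\tau\le4X'(\epsilon)$. Changing measure at the stopping time gives

$$\Pr[\tau<\infty]=\mathbb E'\big[\Lambda(\tau)\mathbf 1[\tau<\infty]\big]\le\frac{4\epsilon^2}{KH}\,\mathbb E'[4X'(\epsilon)]\le\frac{16A'}{KH}.$$

By a union bound, with probability at least $1-16A'L/H$, all such $i,\epsilon$ and all $n$ satisfy

$$N_i(n)\le n/2\ \Longrightarrow\ n\epsilon^2<\tfrac14KH\max\{1,\Lambda(n)\}.\tag{6}$$

**Step 3: The certificate is at most $\mu^*$.** Suppose $V(n)>\mu^*$. Then some $i$ and $q>\mu^*$ satisfy $n(q-\mu^*)^2>KH\,G_i(n,q)$. In particular, $q-\mu^*\ge1/T$.

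Choose $\epsilon\in\Gamma$ with $(q-\mu^*)/2<\epsilon\le q-\mu^*$. Since $G_i$ is nondecreasing in $q$,

$$n\epsilon^2>\tfrac14KH\,G_i(n,\mu^*+\epsilon).\tag{7}$$

We have $\log\Lambda(n)=N_i(n)\big[d(\hat\mu_i(n),\mu^*+\epsilon)-d(\hat\mu_i(n),\mu_i)\big]$, which is nonpositive if $\hat\mu_i(n)\ge\mu^*+\epsilon$. Hence $\max\{1,\Lambda(n)\}\le G_i(n,\mu^*+\epsilon)$. Equations (6) and (7) now force $N_i(n)>n/2$.

Equation (7) also gives $n\epsilon^2\ge16L$. On $\mathcal B$ we thus have $\hat\mu_i(n)\le\mu^*+\epsilon/2$. Pinsker's inequality yields

$$G_i(n,\mu^*+\epsilon)\ge e^{n\epsilon^2/4}\ge n\epsilon^2/4.$$

This contradicts (7), since $KH\ge16$. Therefore (3) holds and the index test passes.

**Step 4: The count test.** Suppose it fails for arm $i$ at some $m\le n$. Put $k=N_i(m)+1$ and $x=2\sqrt{H/(Dk)}$. Then $m>KDk$ and $N_i(n)>Dk$. By (5), $\Delta_i\le x$. Also $1/T\le x\le\nu/2$.

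Choose $\epsilon\in\Gamma$ with $x/2<\epsilon\le x$, and let $q=\mu^*+\epsilon$. Then $q-\mu_i\le2x$, and $z(1-z)\ge\nu/4$ for $z\in[\mu_i,q]$. Using $d(\mu_i,q)\le(q-\mu_i)^2/(q(1-q))$ and $\mathcal B$,

$$\begin{aligned}\log\Lambda(m)&=N_i(m)\,d(\mu_i,q)+N_i(m)(\hat\mu_i(m)-\mu_i)\log\frac{\mu_i(1-q)}{q(1-\mu_i)}\\&\le\frac{16kx^2}{\nu}+\sqrt{2Lk}\,\frac{8x}{\nu}=\frac{\nu}{8L}+1<\log4.\end{aligned}$$

If $N_i(m)=0$, then $\Lambda(m)=1$ and the same bound holds. On the other hand, $m\epsilon^2>KDk\,x^2/4=KH$ and $N_i(m)\le m/2$. This contradicts (6). ∎

### C.2 False alarms and proof of Theorem 9

Consider a phase in a stationary environment, and suppress its alarms. From any restart time onward, the actions come from at most $L$ independent copies of the base on a fixed schedule. This combined algorithm is $LA$-efficient, because

$$\Big(\sum_cN_i^{(c)}-LA/\epsilon^2\Big)_+\le\sum_c\big(N_i^{(c)}-A/\epsilon^2\big)_+,$$

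where $c$ indexes the copies. Apply Theorem 6 at each of the at most $L$ restart times. Since $T\ge32$,

$$\Pr[\text{the phase raises an alarm}\mid\text{past}]\le L\Big(\frac{48AL^2}H+T^{-2}\Big)\le L^{-2}.\tag{8}$$

The first phase has no scheduled resets, which proves the first claim.

By (8), the expected number of later phases is at most $L^{-2}/(1-L^{-2})$. They contain at most $2/L$ epochs in expectation. Given the past, each epoch is an initial part of a fresh run of the base. Regret per round is nonnegative, so its expected regret is at most $\mathbb E[\mathrm{Reg}^{\rm base}(T)]$. Summing over epochs proves the theorem. ∎

### C.3 Proof of Theorem 7

Fix a partition into $S$ calm intervals, and let $Z$ be the number of epochs.

**Step 1: Number of epochs.** Suppose a phase starts at round $a$ in a calm interval $J$. Compare the rest of $J$ with the stationary environment whose means are $(\mu_{i,a})_i$. By the chain rule, the KL divergence between the laws of the two histories is at most $(\nu/4)/(\nu(1-\nu))\le1/3$.

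By Pinsker's inequality and (8), this phase raises an alarm within $J$ with conditional probability at most $\sqrt{1/6}+L^{-2}<1/2$. At most two phases therefore start in $J$ in expectation, and

$$\mathbb E[Z]\le2LS.\tag{9}$$

**Step 2: Decomposition.** Let round $t$ belong to an epoch starting at $u$, and put $n=t-u+1$. Let $j$ be a fixed optimal arm at round $t$, and let $q=\min_{u\le s\le t}\mu_{j,s}$. Given $u$ and $n$, both $j$ and $q$ are deterministic. With $V$ computed on the window starting at $u$,

$$\big(\mathrm{reg}(t)-\rho(t)\big)_+^2\le2\big(q-V(n)\big)_+^2+2\big(V(n)-\mu_{I(t),t}\big)_+^2.\tag{10}$$

**Step 3: The first term.** By (2),

$$\big(q-V(n)\big)_+^2\le\min\Big\{1,\frac{KH\,G_j(n,q)}n\Big\}\le\frac{KH}n\min\{T,G_j(n,q)\}.$$

At the start of the epoch, draw fresh independent uniform variables $U_{i,k}$. Let the $k$-th pull of arm $i$ in the epoch return one when $U_{i,k}$ is at most the current mean.

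Through round $t$, the rewards of arm $j$ dominate the i.i.d. variables $Y_k=\mathbf 1[U_{j,k}\le q]$. Since $d_+$ is nonincreasing in its first argument,

$$G_j(n,q)\le\max_{k\le T}e^{k\,d_+(\bar Y_k,q)}.$$

The right side depends neither on the actions nor on when the epoch ends. By (4), the sum of $(q-V(n))_+^2$ over the epoch has conditional expectation at most $\sum_{n\le T}O(KHL^3/n)=O(KHL^4)$. By (9), the expected total over all epochs is $O(KHL^5S)$.

**Step 4: The second term.** Work on $\mathcal B$, whose complement contributes $O(1)$. Remove the last round of each epoch, at a total cost of $O(Z)$. The audits pass in all remaining rounds. Intersecting the shortened epochs with the calm intervals gives at most $Z+S$ nonempty intervals.

Take one such interval $J$ and an arm $i$ with $k\ge1$ pulls in it. Let $W$ run from the start of the epoch to the end of $J$. For each $t\in J$, the index test on $W$, Lemma 15, $\mathcal B$ and calmness give

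$$\begin{aligned}V(n)&\le\hat\mu_{i,W}+\sqrt{H/k}\le\bar\mu_{i,J}+3w(k)+\sqrt{H/k}\\&\le\mu_{i,t}+k^{-1/2}+3w(k)+\sqrt{H/k}\le\mu_{i,t}+2\sqrt{H/k}.\end{aligned}$$

These $k$ pulls contribute at most $4H$ to $\sum_t(V(n)-\mu_{I(t),t})_+^2$. The total is $O(KH(Z+S))$, with expectation $O(KHLS)$. Substituting both estimates into (10) and using $H=100AL^5$ proves the theorem. ∎

### C.4 Proof of Lemma 8

Some arm $i$ is pulled at least $n/K$ times in $J_1$. The count test at time $n$ of the window gives

$$N_{i,J_0}\ge\frac n{KD}-1\ge k:=\frac n{2KD}.$$

Both $J_0$ and $J_1$ thus contain at least $k$ pulls of $i$. By Lemma 15 and $\mathcal B$, each of $\bar\mu_{i,J_0}$ and $\bar\mu_{i,J_1}$ is within $3w(k)$ of the empirical mean of $i$ over the whole window. Finally, $6w(k)=\sqrt{Q/n}$. ∎

### C.5 Regret in abrupt environments: proof of Theorem 10

Set $\tau_0=0$. We show by induction that, on $\mathcal B$, there is a restart in $[T_m+1,\,T_m+\tau_m+1]$ for each $0\le m\le M$. For $m=0$, round 1 is a restart.

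Let $r$ be the restart obtained for $m-1$. Detectability gives

$$T_m-r+1\ge T_m-T_{m-1}-\tau_{m-1}\ge\tau_m.$$

Let $a$ be the start of the phase containing $T_m$, and put $x=T_m-a+1$. Suppose the claim fails for $m$. Then this phase raises no alarm through round $T_m+\tau_m$.

*Case $x\ge\tau_m$.* The round $r'=\max(a,r)$ is a restart time of this phase, so the window $[r',T_m+\tau_m]$ passes the audit. Its first $\tau_m$ rounds lie in the segment before the change, and its last $\tau_m$ rounds lie in the segment after it. Lemma 8 gives an arm whose change is at most $\sqrt{Q/\tau_m}<\epsilon_m$, a contradiction.

*Case $x<\tau_m$.* Here $a>1$, so the phase has scheduled restarts. Choose $k$ with $x<2^k\le2x$. The restart time $a+2^k-1$ lies in $[T_m+1,T_m+x]$, again a contradiction.

This proves the claim. Consequently $\rho(t)=0$ unless $T_m<t\le T_m+\tau_m$ for some $m\ge1$. In that case $u(t)>T_{m-1}$, so $\rho(t)\le\kappa\epsilon_m$. Hence, on $\mathcal B$,

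$$\sum_t\rho(t)^2\le\kappa^2\sum_{m=1}^M\tau_m\epsilon_m^2\le3\kappa^2QM.$$

Since $S\le M+1$, Theorem 7 yields $\mathbb E\sum_t\mathrm{reg}(t)^2=\tilde O(\kappa^2KA(M+1))$. The first bound follows from the Cauchy–Schwarz inequality, and the second from $\mathrm{reg}(t)\le\mathrm{reg}(t)^2/\Delta$. ∎

### C.6 Regret in gradual environments: proof of Theorem 11

The bound is trivial if $Qb\ge1$. Otherwise let $h=(Qb)^{1/3}$ and $n=\lceil(Q/b^2)^{1/3}\rceil$. Then $n\ge Q$, $\sqrt{Q/n}\le h$ and $bn\le2h$.

Work on $\mathcal B$, and let $t$ belong to an epoch starting at $u$. If $t-u<n$, every arm has moved by at most $2h$ since round $u$. Otherwise the window $[u,t-1]$ passed the audit, and Lemma 8 gives an arm $i$ with

$$|\mu_{i,t}-\mu_{i,u}|\le h+2bn\le5h.$$

By globality, $|\mu_{j,t}-\mu_{j,u}|\le5\kappa h$ for all $j$. This holds throughout the epoch, so $\rho(t)\le10\kappa h$.

Every interval of length at most $\lceil(\nu/(8b^2))^{1/3}\rceil$ is calm, so $S\le1+2T(b^2/\nu)^{1/3}$. Theorem 7 and the Cauchy–Schwarz inequality give

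$$\mathbb E[\mathrm{Reg}(T)]\le\tilde O\big(\sqrt{KAST}\big)+10\kappa hT+1,$$

which is the stated bound. ∎

### C.7 Proof of Proposition 14

Let $n_0=\lceil100\log T\rceil$. The base pulls arm 1 for $n_0$ rounds and then arm 2 for $n_0$ rounds. If the empirical means differ by more than $0.2$, it commits to the better arm. Otherwise it runs TS afresh. In a stationary environment it commits to a suboptimal arm with probability at most $2T^{-2}$, so it is $O(\log T)$-efficient.

In the stationary environment $(0.3,0.7)$, with probability at least $1/2-2T^{-2}$, the base commits to arm 2 and the wrapper never intervenes.

Now let the means change from $(0.3,0.25)$ to $(0.75,0.7)$ after round $n_0$. Along every history in the event just described, each selected arm has the same mean in both environments. The event therefore has the same probability in both. In the changing environment it causes regret at least $0.05(T-2n_0)$. ∎

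## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013. arXiv:1209.3353.
- P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002a.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002b.
- P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- A. Bifet and R. Gavaldà. Learning from time-changing data with adaptive windowing. *SDM*, 2007.
- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- E. Fouché, J. Komiyama, and K. Böhm. Scaling multi-armed bandit algorithms. *KDD*, 2019.
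- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- A. Gerogiannis, Y.-H. Huang, S. Bose, and V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- Y.-H. Huang, A. Gerogiannis, S. Bose, and V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: A modular approach. arXiv:2501.01291, 2025.
- M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
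- J. Komiyama, E. Fouché, and J. Honda. Finite-time analysis of globally nonstationary multi-armed bandits. arXiv:2107.11419, 2021.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- S. Mukherjee and O.-A. Maillard. Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits. arXiv:1905.13159, 2019.
- J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
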